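\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\title{The maximal-error capacity of a channel with arbitrarily varying transition probabilities, in terms of zero-error capacity}
\author{Claude}
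\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a channel with finite alphabets whose law matrix lies in a known compact set and may change arbitrarily within that set at every use, with no budget across time. Its capacity for deterministic codes and maximal error has been sought since Kiefer and Wolfowitz (1962), and includes the Shannon capacity of a graph as a special case. We prove that it always equals $\max_p\min\{J(p),C(G,p)\}$. Here $J(p)$ is the worst-case mutual information over the row-wise convex hull of the uncertainty set, and $C(G,p)$ is the zero-error capacity, within the type $p$, of the confusability graph $G$. The formula persists when the perturbations react to past outputs. If $G$ is perfect, and in particular if there are at most four inputs, the capacity is the value of an explicit convex program. For sets of finitely many rational matrices, computing it is Turing equivalent to computing the Shannon capacity of graphs.
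\end{abstract}

\section{Introduction}\label{sec.intro}
A discrete memoryless channel is described by an input alphabet $\cX$ of $N$ letters, an output alphabet $\cY$ of $M$ letters, and a law matrix $Q$ whose row $Q_x$ is the output distribution for input $x$. If $Q$ is an unknown but fixed element of a compact set $\cQ$, the capacity is \cite{BBT}
\begin{equation}
\max_{p\in\Delta_N}\ \min_{Q\in\cQ} I(p,Q), \tag{R-CC}\label{rcc}
\end{equation}
where $I$ denotes mutual information. Postek and Ben-Tal \cite{PB} treat (\ref{rcc}) as a robust optimization problem. For convex $\cQ$ they derive a convex robust counterpart, its dual, and a first-order algorithm.

The errors of a physical device need not stay fixed during a transmission. A fully robust code should deliver \emph{every} message with high probability under \emph{every} sequence of matrices from $\cQ$. This is the arbitrarily varying channel with deterministic codes and maximal error. It was studied by Kiefer and Wolfowitz \cite{KW}, and determining its capacity is one of the oldest open problems on channel uncertainty; see the survey \cite{LN}.

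The known results are stated in terms of the sets $\cR_x=\conv\{Q_x:Q\in\cQ\}$. Let $J(p)$ be the minimum of $I(p,Q)$ over matrices with $Q_x\in\cR_x$ for all $x$. Let $G$ be the \emph{confusability graph}, which joins $x\ne x'$ when $\cR_x\cap\cR_{x'}\neq\emptyset$. The capacity is positive exactly when $G$ is not complete \cite{KW}. It equals $\max_pJ(p)$ if the output is binary \cite{AW} or $G$ has no edges \cite{A80}. The analogous problems with large decoding lists \cite{A73,A93} and with feedback \cite{AC} have been solved. For matrices of zeros and ones, however, the problem contains Shannon's zero-error problem \cite{A70,Sh}, so any general answer must involve the capacity of a graph.

The best general coding theorem we know of is that of Csisz\'ar and K\"orner \cite{CK81}. It achieves $\min\{J(p),D(p)\}$, where $D(p)$ is the least $I(X;X')$ over pairs with both marginals $p$ that are always equal or adjacent in $G$. The same paper introduced $C(G,p)$, the zero-error capacity of $G$ within the type $p$. The quantity $D(p)$ is only a random-coding lower estimate of $C(G,p)$, and it never exceeds the logarithm of the independence number of $G$ (cf.\ \cite{Korn}). The obstacle to closing this gap is that the rate $J(p)$ is reached by random codes, whereas $C(G,p)$ may require highly structured ones.

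We show that one code can meet both demands with no loss of rate. Our results, all for finite alphabets and with no budget on the perturbations across time, are these:
\begin{itemize}
\item the capacity of every such channel is
\begin{equation}
\max_{p\in\Delta_N}\ \min\{J(p),\,C(G,p)\}; \tag{V-CC}\label{vcc}
\end{equation}
\item the formula extends to a strictly feasible average cost constraint and to perturbations that react to past outputs. With a more general zero-error term, it also covers a fixed unknown matrix combined with a varying perturbation;
\item we derive a dual form of (\ref{vcc}). It implies that, for finite sets of rational matrices, this capacity is computable if and only if the Shannon capacity of graphs is;
\item for perfect $G$ we obtain a single-letter convex program, and we evaluate the capacity in closed form for a noisy channel whose graph is not perfect.
\end{itemize}
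That (\ref{vcc}) is an upper bound follows from classical arguments, and we do not claim this half as new. To our knowledge, its achievability is new.

Section~\ref{sec.problem} states the capacity theorem, proves the upper bound and draws the consequences. Section~\ref{sec.code} constructs the code. Section~\ref{sec.examples} works out two examples.

\textbf{Notation.} Logarithms are natural, $H$ is entropy, $h$ is binary entropy, and $\Delta_N$ is the probability simplex on $N$ points. Words are written in bold. The type (empirical distribution) of a tuple of words is denoted by $\hat P$, and $\hat I(\bx,\by)$ is the mutual information of $\hat P_{\bx,\by}$. For compact sets, $\dist$ is the least $\infty$-norm distance between their points. The Shannon capacity of a graph is $\Theta(G)=\lim_n\alpha(G^{n})^{1/n}$, where $\alpha$ is the independence number and $G^n$ the strong power.

\section{The time-varying channel capacity problem}\label{sec.problem}
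\subsection{The model and the capacity formula}
We use a model that contains both the fixed uncertainty of \cite{PB} and the varying uncertainty of \cite{KW}. A \emph{profile} is a tuple $\cR=(\cR_x)_{x\in\cX}$ of nonempty compact convex subsets of $\Delta_M$. We write $Q\in\cR$ if $Q_x\in\cR_x$ for all $x$. Nature selects one profile from a family $\fR$ and then moves freely inside it. Letter $x$ costs $a_x$, and the feasible input distributions form the set $\cP=\{p\in\Delta_N:a^\top p\le b\}$.

\begin{assumption}\label{ass}
The family $\fR$ is nonempty and compact in the Hausdorff metric, and $\min_xa_x<b$.
\end{assumption}
Assumption~\ref{ass} is in force throughout. Taking $a=0$ and $b=1$ removes the cost constraint.

\begin{definition}
A law $\mu$ on $\cY^n$ is \emph{admissible} for $\bx\in\cX^n$ if there is an $\cR\in\fR$ such that, for every $i$, the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ belongs to $\cR_{x_i}$ almost surely. A \emph{code} assigns to each message $m$ a word $\bx(m)$ with type in $\cP$, and has a decoder $\varphi$ mapping $\cY^n$ to messages. Its \emph{error} is the supremum of $\mu(\varphi\ne m)$ over all $m$ and all $\mu$ admissible for $\bx(m)$. We denote by $K^*(n,\lambda)$ the largest number of messages in a code of length $n$ with error at most $\lambda$.
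\end{definition}

The first term of the capacity formula is
\[
J(p)=\min_{\cR\in\fR}\ \min_{Q\in\cR}I(p,Q).
\]
It is concave and continuous, since the union of the profiles is a compact set of matrices. For the second term, put
\[
d(\bx,\bx')=\min_{\cR,\cR'\in\fR}\ \sum_{i=1}^n\dist(\cR_{x_i},\cR'_{x'_i}).
\]
The minimum is attained by compactness. The function $d$ is superadditive under concatenation, and is unchanged when the same permutation of positions is applied to both words. Call a set of words \emph{separated} if $d(\bx,\bx')>0$ for any two distinct members. Define
\[
Z(p)=\sup\ \limsup_{\nu\to\infty}\frac{\log|S_\nu|}{n_\nu}.
\]
The supremum runs over sequences of separated sets $S_\nu\subseteq\cX^{n_\nu}$ with $n_\nu\to\infty$, where all words of $S_\nu$ have the same type $p_\nu$ and $p_\nu\to p$. A diagonal argument shows that $Z$ is upper semicontinuous. Cartesian products of separated sets are separated, so $Z$ is concave.

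If $\fR$ is a single profile with confusability graph $G$, the separated sets are the independent sets of $G^n$, and $Z(p)=C(G,p)$ by definition. In general, $Z$ is the capacity of a finite family of directed graphs, of the kind studied in \cite{GKV,NR}.

\begin{theorem}\label{thm.main}
Under Assumption~\ref{ass}, for every $0<\lambda<1/2$,
\[
\lim_{n\to\infty}\frac1n\log K^*(n,\lambda)=C^*:=\max_{p\in\cP}\ \min\{J(p),Z(p)\}.
\]
Every rate below $C^*$ is achievable with exponentially small error. The limit is the same if the error is taken only over admissible product laws.
\end{theorem}

\begin{proof}
The lower bound, against all admissible laws, is Proposition~\ref{prop.code} in Section~\ref{sec.code}. Here we prove the upper bound using product laws only.

Consider a code with error at most $\lambda$, and suppose that $d(\bx(m),\bx(m'))=0$ for two different messages. Then there are $\cR,\cR'\in\fR$ and distributions $q_i\in\cR_{x_i(m)}\cap\cR'_{x_i(m')}$. The law $q_1\otimes\dots\otimes q_n$ is admissible for both words, so it gives probability greater than $1/2$ to two disjoint decoding sets. This is impossible. Hence the codewords are distinct and form a separated set.

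Take a sequence of such codes whose lengths tend to infinity and whose rates tend to $R$. There are at most $(n+1)^N$ types, so keeping only the most frequent type $p_\nu$ in each code does not change $R$. Along a subsequence, $p_\nu\to p\in\cP$. By definition, $R\le Z(p)$.

Let $Q$ attain $J(p)$, let $r\in\Delta_M$ be strictly positive, and put $g_x=\sum_yQ_{xy}\log(Q_{xy}/r_y)$. The memoryless channel $Q$ gives admissible laws. For a codeword of type $p_\nu$, the sum $\sum_i\log(Q_{x_iY_i}/r_{Y_i})$ has mean $n\,g^\top p_\nu$ and variance $O(n)$. By Chebyshev's inequality it is at most $n\,g^\top p_\nu+O(\sqrt n)$ with probability at least $3/4$. The decoding set has probability at least $1/2$, so its measure under $r^{\otimes n}$ is at least
\[
\tfrac14\exp\big(-n\,g^\top p_\nu-O(\sqrt n)\big).
\]
The decoding sets are disjoint, which gives $R\le g^\top p$. The infimum of $g^\top p$ over $r$ is $I(p,Q)=J(p)$. Thus $R\le C^*$.
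\end{proof}

\begin{cor}\label{cor.kw}
Let the law matrix vary arbitrarily over a nonempty compact set $\cQ$. The capacity for deterministic codes and maximal error is (\ref{vcc}).
\end{cor}
\begin{proof}
For a given codeword, only row $x_i$ of the $i$-th matrix matters, and the error probability is affine in each of these rows. Its maximum over sequences from $\cQ$ is therefore its maximum over the admissible product laws of the single profile $\cR_x=\conv\{Q_x:Q\in\cQ\}$. Apply Theorem~\ref{thm.main} with $\cP=\Delta_N$.
\end{proof}

\subsection{Dual problem}
For a single profile, $C(G,p)$ can be eliminated in favor of ordinary Shannon capacities. For a vector $w$ of positive integers, let $G_w$ be the graph with vertices $(x,c)$, $1\le c\le w_x$, in which $(x,c)$ and $(x',c')$ are adjacent exactly when $xx'$ is an edge of $G$.

\begin{proposition}\label{prop.dual}
For a single profile with confusability graph $G$,
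\begin{equation}
C^*=\inf_{w}\ \max_{p\in\cP}\ \min\Big\{J(p),\ \log\Theta(G_w)-\sum_xp_x\log w_x\Big\}. \tag{D}\label{dual}
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app.dual}.\end{proof}

Once the number $\Theta(G_w)$ is known, the inner problem in (\ref{dual}) is a concave maximization. This gives a converse to Ahlswede's reduction \cite{A70}.

\begin{cor}\label{cor.turing}
The following two tasks are Turing equivalent:
\begin{enumerate}
\item[(i)] given a finite set $\cQ$ of rational law matrices and a rational tolerance, approximate (\ref{vcc}) within that tolerance;
\item[(ii)] given a finite graph and a rational tolerance, approximate its Shannon capacity within that tolerance.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app.turing}.\end{proof}

\subsection{Special cases}
We give two settings in which the zero-error term can be evaluated.

\subsubsection{Perfect confusability graphs}
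The theta body $\mathrm{TH}(G)$ consists of the vectors $u\in\mathbb R^N$ for which there is a symmetric matrix $U$ with
\[
\begin{pmatrix}1&u^\top\\u&U\end{pmatrix}\succeq0,\qquad U_{xx}=u_x\ \text{ for all }x,\qquad U_{xx'}=0\ \text{ for all edges }xx'.
\]
We use the following known facts on graph entropy.

\begin{property}[See \cite{CKLMS,Marton}]\label{property.entropy}
For every graph, $C(G,p)\le\max_{u\in\mathrm{TH}(G)}\sum_xp_x\log(u_x/p_x)$. If $G$ is perfect, equality holds, and moreover $C(G,p)=\min_WI(p,W)$, where $W$ ranges over the channels that map each vertex $x$ to a random clique of $G$ containing $x$.
\end{property}

\begin{proposition}\label{prop.perfect}
For a single profile with confusability graph $G$,
\begin{equation}\label{eq.convex}
C^*\le\max_{p\in\cP,\ u\in\mathrm{TH}(G)}\ \min\Big\{J(p),\ \sum_xp_x\log\frac{u_x}{p_x}\Big\},
\end{equation}
with equality if $G$ is perfect. If $G$ is perfect and $\bigcap_{x\in B}\cR_x\ne\emptyset$ for every clique $B$, then $C^*=\max_{p\in\cP}J(p)$.
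\end{proposition}
\begin{proof}See Appendix~\ref{app.perfect}.\end{proof}

The objective in (\ref{eq.convex}) is jointly concave in $(p,u)$. It is the robust problem of \cite{PB} for the set $\cR$, with one relative entropy term and one semidefinite constraint added. All graphs on at most four vertices are perfect, so (\ref{eq.convex}) is a single-letter capacity formula for every channel in Corollary~\ref{cor.kw} with $N\le4$.

\subsubsection{Small drift around a fixed unknown matrix}
Let the underlying matrix be a fixed element $Q$ of a compact set $\cQ$, whose rows may be coupled. At each use, let the row in effect deviate from $Q_x$ by at most $\rho\geq0$ in some norm. The profiles are $\cR^Q_x=\{q\in\Delta_M:\|q-Q_x\|\le\rho\}$. They depend continuously on $Q$, so they form a compact family.

\begin{proposition}\label{prop.drift}
If $\|Q_x-Q_{x'}\|>4\rho$ for all $Q\in\cQ$ and $x\ne x'$, then $C^*=\max_{p\in\cP}J(p)$.
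\end{proposition}
\begin{proof}See Appendix~\ref{app.drift}.\end{proof}

In this case the drift is accounted for exactly by enlarging the set in (\ref{rcc}) to $\bigcup_Q\cR^Q$, which is convex whenever $\cQ$ is.

\section{A block-Markov code that attains the capacity}\label{sec.code}
\subsection{Introduction}
The code sends each part of the message twice: first as a \emph{permutation}, and then as a \emph{zero-error codeword}. Let $\bs_1,\dots,\bs_K$ be separated words of one type, let $\pi_1,\dots,\pi_K$ be random permutations of the positions, and form the array of words $\pi_j\bs_i$. For fixed $i$, these words form a random code, so $j$ can be narrowed down to a short list. For fixed $j$, they are separated, so $i$ can be picked out of any short list that was known in advance. One block can therefore introduce a new message $j$ and confirm the previous message $i$, each at full rate.

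Several ingredients are classical. Lists of constant size at rates below $J(p)$ are due to Ahlswede \cite{A93}, and deciding among candidates by pairwise tests goes back to \cite{A80,CK81}. Block-Markov coding with lists is from \cite{CE}, and backward decoding is from \cite{WM}. The closest precedent, and the source of our approach, is the construction of Gargano, K\"orner and Vaccaro \cite{GKV}, who chain blocks to satisfy several zero-error requirements at once. The new elements are the array $\pi_j\bs_i$ and the order of decoding, which fixes each list before the noise used to resolve it is drawn.

We need three lemmas. Fix a rate $0<R<C^*$. The first lemma supplies the separated words and takes care of the cost constraint.

\begin{lemma}\label{lem.base}
There are $\epsilon,\delta>0$, an integer $\ell$ and a type $p\in\cP$ with $J(p)\ge R+2\epsilon$, such that for every large multiple $n$ of $\ell$ there exist $K=\lceil e^{nR}\rceil$ words $\bs_1,\dots,\bs_K\in\cX^n$ of type $p$ with
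\[
d(\bs_i,\bs_{i'})\ge\delta n\qquad\text{for all }i\ne i'.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app.base}.\end{proof}

The second lemma supplies the permutations.

\begin{lemma}\label{lem.list}
Let $L=\lceil2(R+\log M+1)/\epsilon\rceil$. For all large $n$ as in Lemma~\ref{lem.base}, there are permutations $\pi_1,\dots,\pi_K$ of the $n$ positions such that, for every $i$ and every $\by\in\cY^n$,
\[
\big|\{j:\ \hat I(\pi_j\bs_i,\by)\ge R+\epsilon\}\big|\le L .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app.list}.\end{proof}

The third lemma concerns the pairwise test. Fix $0<\eta<\delta/(2N^2)$ so small that any two distributions on $\cX\times\cY$ that differ by at most $\eta$ in each entry have mutual informations within $\epsilon$. This is possible by uniform continuity. Write $\bx\succ_{\by}\bx'$ if there are a profile $\cR\in\fR$ and distributions $q_{xx'}\in\cR_x$, one for each pair of letters, such that
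\begin{equation}\label{eq.test}
\big|\hat P_{\bx,\bx',\by}(x,x',y)-\hat P_{\bx,\bx'}(x,x')\,q_{xx'}(y)\big|\le\eta\qquad\text{for all }x,x',y.
\end{equation}
This says that $\by$ looks like an output for $\bx$ even after the positions are sorted by the letters of the rival word $\bx'$.

\begin{lemma}\label{lem.test}
Let $\bx,\bx'\in\cX^n$.
\begin{enumerate}
\item[(a)] If the law of $\bY$ is admissible for $\bx$, then $\bx\succ_{\bY}\bx'$ except with probability at most $2N^2Me^{-n\eta^2/2}$.
\item[(b)] If $d(\bx,\bx')\ge\delta n$, then no $\by$ satisfies both $\bx\succ_{\by}\bx'$ and $\bx'\succ_{\by}\bx$.
\item[(c)] If $\bx$ has type $p$ and $\bx\succ_{\by}\bx$, then $\hat I(\bx,\by)\ge R+\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app.test}.\end{proof}

\subsection{The code and its error probability}
Fix an integer $k\geq1$. A message is a tuple $(m_1,\dots,m_k)\in\{1,\dots,K\}^k$, and we set $m_0=m_{k+1}=1$. The code uses $k+1$ blocks of length $n$.
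\begin{enumerate}
\item \emph{Encoding.} In block $t=1,\dots,k+1$, send
\[
\bx^t=\pi_{m_t}\bs_{m_{t-1}}.
\]
Denote the received block by $\by^t$.
\item \emph{Forward pass.} Set $\cL_0=\{1\}$ and, for $t=1,\dots,k$,
\[
\cL_t=\{j:\ \hat I(\pi_j\bs_i,\by^t)\ge R+\epsilon\ \text{ for some }i\in\cL_{t-1}\}.
\]
\item \emph{Backward pass.} Set $\hat m_{k+1}=1$. For $t=k+1,k,\dots,2$, let $\hat m_{t-1}$ be the index $i\in\cL_{t-1}$ such that
\begin{equation}\label{eq.backward}
\pi_{\hat m_t}\bs_i\ \succ_{\by^t}\ \pi_{\hat m_t}\bs_{i'}\qquad\text{for all }i'\in\cL_{t-1}.
\end{equation}
If there is no such index, set $\hat m_{t-1}=1$. Output $(\hat m_1,\dots,\hat m_k)$.
\end{enumerate}
Since $d(\pi_j\bs_i,\pi_j\bs_{i'})=d(\bs_i,\bs_{i'})$, Lemmas~\ref{lem.base} and \ref{lem.test}(b) show that at most one index satisfies (\ref{eq.backward}).

\begin{proposition}\label{prop.code}
The code satisfies the cost constraint, has rate at least $kR/(k+1)$, and has error at most
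\[
2(k+1)(L^k+1)N^2M\,e^{-n\eta^2/2}.
\]
Consequently, every rate below $C^*$ is achievable at all large lengths with exponentially small error.
\end{proposition}

\begin{proof}
Every block has type $p\in\cP$, and there are $K^k$ messages. This gives the claims on cost and rate.

Fix a message and a law admissible for its codeword. By Lemma~\ref{lem.list}, $|\cL_t|\le L^t$ for every output. For $t=1,\dots,k+1$, let $E_t$ be the event that
\[
\bx^t\succ_{\bY^t}\pi_{m_t}\bs_i\qquad\text{for all }i\in\cL_{t-1}\cup\{m_{t-1}\}.
\]
This event refers to the true index $m_t$, not to its estimate. Condition on $\bY^1,\dots,\bY^{t-1}$. The list $\cL_{t-1}$ is then fixed, so $E_t$ involves at most $L^k+1$ fixed rival words. The conditional law of $\bY^t$ is admissible for $\bx^t$. Lemma~\ref{lem.test}(a) and a union bound give
\[
\Pr(E_t\text{ fails})\le2(L^k+1)N^2M\,e^{-n\eta^2/2}.
\]

Suppose that all the events $E_t$ hold. The choice $i=m_{t-1}$ gives $\bx^t\succ_{\bY^t}\bx^t$, so $\hat I(\bx^t,\bY^t)\ge R+\epsilon$ by Lemma~\ref{lem.test}(c). Since $m_0\in\cL_0$, forward induction yields $m_t\in\cL_t$ for all $t\le k$.

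Now let $2\le t\le k+1$ and assume $\hat m_t=m_t$, which holds for $t=k+1$. The index $m_{t-1}$ lies in $\cL_{t-1}$ and, by $E_t$, satisfies (\ref{eq.backward}). It is the only index that does, so $\hat m_{t-1}=m_{t-1}$. By backward induction the whole message is decoded correctly. Summing the failure probabilities of the $E_t$ proves the error bound.

The constants $L$ and $\eta$ do not depend on $n$, so for fixed $k$ the error decays exponentially in the total length. Any other large length is reached by appending fewer than $(k+1)\ell$ copies of a cheapest letter, which the decoder ignores. Finally, $kR/(k+1)$ can be made arbitrarily close to $C^*$. If $C^*=0$, a code with one message suffices.
\end{proof}

\section{Examples}\label{sec.examples}
\subsection{A noisy pentagon with one uncertain parameter}
Let $\cX=\mathbb Z_5$ and $0\le\tau<1$. Input $x$ is erased with probability $\tau$. Otherwise it is received as $x$ with probability $(1+\xi)/2$ and as $x+1$ with probability $(1-\xi)/2$. The parameter $\xi$ lies in $[-\Gamma,\Gamma]$, where $\Gamma\le1$, and may change at every use. There is no cost constraint.

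Both $J$ and $Z$ are concave and invariant under cyclic shifts, so the uniform input maximizes both. An unerased output leaves at most two possible inputs, and for $\xi=0$ they are equally likely. Hence the maximum of $J$ is $(1-\tau)\log(5/2)$. For $\Gamma<1$ the graph $G$ has no edges, and the maximum of $Z$ is $\log5$. For $\Gamma=1$ it is the pentagon, and the maximum of $Z$ is $\frac12\log5$ by Lov\'asz's theorem \cite{Lov}. Therefore
\[
C^*=\begin{cases}(1-\tau)\log\frac52&\text{if }\Gamma<1,\\[3pt]
\min\big\{(1-\tau)\log\frac52,\ \frac12\log5\big\}&\text{if }\Gamma=1.\end{cases}
\]
At $\Gamma=1$, erasures cost nothing until $\tau$ reaches $1-\log5/(2\log\frac52)\approx0.122$. In this range the capacity is about $0.805$ nats, whereas the single-letter bound of \cite{CK81} is at most $\log2\approx0.693$.

\subsection{Amplitude modulation with a bounded offset}
Suppose that input $x$ produces an amplitude $v$ anywhere in a compact interval $A_x$, and that the output then has law $W_v\in\Delta_M$. Assume that $W_v$ is continuous in $v$, and that some function of the output has a mean that is strictly increasing in $v$. Gaussian noise followed by a threshold quantizer with at least two levels is an example.

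Here $\cR_x=\conv\{W_v:v\in A_x\}$. By monotonicity of the mean, two of these sets meet exactly when their intervals meet. Thus $G$ is an interval graph, and it is perfect. Pairwise intersecting intervals share a point, so the last part of Proposition~\ref{prop.perfect} applies. The capacity is $\max_{p\in\cP}J(p)$, however much the intervals overlap, and even if the offsets depend on the message and on past outputs.

\section{Summary}
For finite alphabets, deterministic codes and maximal error, we have expressed the capacity under arbitrarily varying transition probabilities through two quantities: the worst-case mutual information and a zero-error capacity. The zero-error problem, long known to be contained in the Kiefer--Wolfowitz problem, is thus the only obstacle to computing its solution, and for perfect confusability graphs a convex program suffices. We have not decided whether the Shannon capacity of graphs is computable. The construction also does not cover a budget on the perturbations across time, since such a budget can be concentrated on a few blocks.

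\appendix
\section{Proofs}
\subsection{Proposition~\ref{prop.dual}}\label{app.dual}
\begin{proof}
Write $\omega_x=\log w_x$. We first verify the weighted form of the usual relation between $\Theta$ and capacity within a type:
\begin{equation}\label{eq.weighted}
\log\Theta(G_w)=\max_{p\in\Delta_N}\{Z(p)+\omega^\top p\}.
\end{equation}
A word in $\cX^n$ of type $p$ has $e^{n\omega^\top p}$ lifts to $G_w^n$. The lifts of all words of a separated set form an independent set. This proves ``$\ge$''.

Conversely, take a largest independent set of $G_w^n$, and keep the words whose projections to $\cX^n$ have the most frequent type $p$. For each position and each letter $x$, select one of its $w_x$ copies uniformly and independently. Retain the words that use only selected copies. Each word is retained with probability $e^{-n\omega^\top p}$. If two retained words have distinct nonadjacent vertices in some position, the underlying letters are also distinct and nonadjacent. The projections therefore form a separated set, and for some selection its size is at least $(n+1)^{-N}e^{-n\omega^\top p}\alpha(G_w^n)$. Letting $n\to\infty$ along a subsequence on which the types converge proves ``$\le$''.

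By (\ref{eq.weighted}), the inner maximum in (\ref{dual}) is at least $C^*$ for every $w$. Now let $R>C^*$ and $A=\{p\in\cP:J(p)\ge R\}$. It suffices to find $w$ with $\log\Theta(G_w)-\omega^\top p<R$ on $A$. If $A$ is empty, any $w$ will do.

Otherwise, the compact convex set $A\times\{R\}$ is disjoint from the closed convex set $\{(p,z):p\in\Delta_N,\ z\le Z(p)\}$, so a hyperplane separates them strictly. The hyperplane is not vertical, because $A\subseteq\Delta_N$. Hence there are $v\in\mathbb R^N$ and $\gamma\in\mathbb R$ with
\[
\max_{p\in\Delta_N}\{Z(p)+v^\top p\}\le\gamma<R+\min_{p\in A}v^\top p.
\]
Take $w_x=\lceil e^{\sigma+v_x}\rceil$, so that $\omega_x=\sigma+v_x+o(1)$ as $\sigma\to\infty$. By (\ref{eq.weighted}),
\[
\log\Theta(G_w)-\omega^\top p\le\gamma-v^\top p+o(1)
\]
uniformly in $p$. For large $\sigma$ the right-hand side is less than $R$ on $A$.
\end{proof}

\subsection{Corollary~\ref{cor.turing}}\label{app.turing}
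\begin{proof}
Suppose we have an oracle for (ii). The graph $G$ is found from $\cQ$ by linear programming. Mutual information has an explicit modulus of continuity, so $J$ can be approximated uniformly to any accuracy by searching a grid. With the oracle, the same holds for the inner maximum in (\ref{dual}). Enumerating all $w$ and all accuracies gives rational upper bounds with infimum $C^*$.

For lower bounds, enumerate the nonempty separated sets $S\subseteq\cX^\ell$ whose words share a type $p$. The powers of $S$ show that $Z(p)\ge\frac1\ell\log|S|$, so $\min\{J(p),\frac1\ell\log|S|\}\le C^*$. By the definition of $Z$ and the continuity of $J$, the supremum of these numbers is $C^*$. Run both enumerations until the bounds are within the tolerance.

The other reduction is Ahlswede's \cite{A70}. Given $G$, take its vertices and edges as outputs. Let $\cQ$ consist of the zero-one matrices that send each $x$ to itself or to an edge containing $x$. The confusability graph is $G$. Independent sets of $G^n$ are codes with error zero, so $C^*\ge\log\Theta(G)$. Also $C^*\le\max_pZ(p)=\log\Theta(G)$ by (\ref{eq.weighted}).
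\end{proof}

\subsection{Proposition~\ref{prop.perfect}}\label{app.perfect}
\begin{proof}
The first statement follows by inserting Property~\ref{property.entropy} into Theorem~\ref{thm.main}. For the second, choose $q_B\in\bigcap_{x\in B}\cR_x$ for each clique $B$, and let $W$ attain the minimum in Property~\ref{property.entropy}. Follow $W$ by the channel $B\mapsto q_B$. The resulting matrix has rows $Q_x=\sum_BW_{xB}\,q_B$, which lie in $\cR_x$ by convexity. Data processing gives $J(p)\le I(p,Q)\le I(p,W)=Z(p)$ for every $p$.
\end{proof}

\subsection{Proposition~\ref{prop.drift}}\label{app.drift}
\begin{proof}
Take all words of a given type and append to each the same suffix, containing every letter once. Consider two of the resulting words and any $Q,Q'\in\cQ$. If $\|Q_x-Q'_x\|>2\rho$ for some $x$, then $\cR^Q_x\cap\cR^{Q'}_x=\emptyset$ at the corresponding position of the suffix. Otherwise, at a position where the words have different letters $x\ne x'$, we have $\|Q_x-Q'_{x'}\|>4\rho-2\rho$, so $\cR^Q_x\cap\cR^{Q'}_{x'}=\emptyset$. The set is therefore separated. It follows that $Z(p)\ge H(p)\ge J(p)$ for all $p$.
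\end{proof}

\subsection{Lemma~\ref{lem.base}}\label{app.base}
\begin{proof}
Let $p^*$ attain $C^*$, and choose $\epsilon>0$ with $R+3\epsilon<C^*$. There are separated sets $S_\nu$ with lengths $n_\nu\to\infty$, types $p_\nu\to p^*$ and rates at least $R+3\epsilon$. For $\theta>0$, append $\lfloor\theta n_\nu\rfloor$ copies of a cheapest letter to every word. The sets remain separated, and their rates are at least $(R+3\epsilon)/(1+\theta)$. Their types converge to a distribution of cost strictly less than $b$, and this distribution tends to $p^*$ as $\theta\to0$.

Choose $\theta$ small and then $\nu$ large. Since $J$ is continuous, we obtain a separated set $S\subseteq\cX^\ell$ of a single type $p\in\cP$, with $J(p)\ge R+2\epsilon$ and $|S|>e^{\ell R}$. Let $\kappa>0$ be the least value of $d$ on pairs of distinct words of $S$.

Now treat $S$ as an alphabet. Choose $0<\beta<1/2$ with $(1-\beta)\log|S|-h(\beta)>\ell R$. A Hamming ball of radius $\beta r$ in $S^r$ has at most $e^{rh(\beta)}|S|^{\beta r}$ points. Greedy selection therefore gives, for large $r$, at least $\lceil e^{r\ell R}\rceil$ elements of $S^r$ that differ pairwise in more than $\beta r$ places. As words of length $n=r\ell$ over $\cX$, they all have type $p$. By superadditivity, $d\ge\kappa\beta r$ on every pair of distinct words. Set $\delta=\kappa\beta/\ell$.
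\end{proof}

\subsection{Lemma~\ref{lem.list}}\label{app.list}
\begin{proof}
Choose the permutations uniformly and independently, and fix $i$ and $\by$. The words $\pi_j\bs_i$, $j=1,\dots,K$, are independent and uniform on the type class of $p$. We use the standard counting bounds for types \cite[Chapter~2]{CKbook}. The type class has at least $(n+1)^{-N}e^{nH(p)}$ elements. There are at most $(n+1)^{NM}$ joint types with $\by$, and one with mutual information $I$ is realized by at most $e^{n(H(p)-I)}$ words of the class. Hence
\[
K\cdot\Pr\big(\hat I(\pi_j\bs_i,\by)\ge R+\epsilon\big)\le K(n+1)^{N+NM}e^{-n(R+\epsilon)}\le e^{-n\epsilon/2}
\]
for large $n$. By independence, the probability that $L$ or more indices $j$ pass the threshold is at most $e^{-nL\epsilon/2}\le e^{-n(R+\log M+1)}$. There are $KM^n\le2e^{n(R+\log M)}$ pairs $(i,\by)$. The total failure probability is thus at most $2e^{-n}<1$.
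\end{proof}

\subsection{Lemma~\ref{lem.test}}\label{app.test}
\begin{proof}
(a) Let $\cR$ be a profile for which the law is admissible, and let $q_i\in\cR_{x_i}$ be the conditional law of $Y_i$ given the past. For letters $x,x'$, let $T_{xx'}$ be the set of positions $i$ with $(x_i,x'_i)=(x,x')$. For each $y$, the sum
\[
\sum_{i\in T_{xx'}}\big(\mathbf 1\{Y_i=y\}-q_i(y)\big)
\]
consists of at most $n$ martingale differences bounded by $1$. By Azuma's inequality, its absolute value exceeds $\eta n$ with probability at most $2e^{-n\eta^2/2}$. Suppose that none of these $N^2M$ events occurs. Let $q_{xx'}$ be the average of the $q_i$ over $T_{xx'}$, or any point of $\cR_x$ if $T_{xx'}$ is empty. Then $q_{xx'}\in\cR_x$ by convexity, and (\ref{eq.test}) holds.

(b) Suppose that both relations hold, with witnesses $q_{xx'}\in\cR_x$ and $q'_{x'x}\in\cR'_{x'}$. The triangle inequality gives $\hat P_{\bx,\bx'}(x,x')\,\|q_{xx'}-q'_{x'x}\|_\infty\le2\eta$ for all $x,x'$. Therefore
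\[
d(\bx,\bx')\le n\sum_{x,x'}\hat P_{\bx,\bx'}(x,x')\dist(\cR_x,\cR'_{x'})\le2N^2\eta n<\delta n,
\]
a contradiction.

(c) With $\bx'=\bx$, condition (\ref{eq.test}) says that $\hat P_{\bx,\by}$ is within $\eta$ of $(p_xQ_{xy})_{x,y}$ in each entry, where $Q\in\cR$ has rows $q_{xx}$. By the choice of $\eta$,
\[
\hat I(\bx,\by)\ge I(p,Q)-\epsilon\ge J(p)-\epsilon\ge R+\epsilon. \qedhere
\]
\end{proof}

\end{document}
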